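# Optimistic World Models, Chosen Well: Reaching a Goal in a Minimax-Optimal Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

WorldCoder explores by planning in a world model that fits its data and predicts that the goal is reachable. Its analysis claims that $D(K+1)$ actions then suffice, where $D$ is the diameter of the environment and $K$ is the logical dimensionality of the model class. We show that no agent meets this bound in general, and we determine the correct one. With $N$ candidate deterministic models, the minimax number of actions is $\Theta(DK\log N/\log K)$ for randomized agents and $\Theta(DK\log(2N/K))$ for deterministic agents. The first rate is a factor $\log K$ below the bound from equivalence-query learning. For stochastic dynamics, with $K$ extended accordingly, the rate is $\Theta(DK\log(2N/K))$, and a form of posterior sampling attains it.

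## 1 Introduction

Picture yourself at an unfamiliar ticket machine. You guess how it works and press the buttons that should produce a ticket. When the machine does something unexpected, you guess again. At every point, many guesses fit what you have seen and promise a ticket. Which one should you act on, and how many presses will it take?

Tang, Key and Ellis [1] build an agent, WorldCoder, around this loop. Its guesses are programs, and it accepts any program that fits the data and admits a plan to the goal. Their main theorem states that the goal is reached within $D(K+1)$ actions. Such a guarantee would be valuable because $K$ can be far smaller than the eluder dimension $K_{\rm seq}$, the usual measure of how hard exploration is.

That statement is false: even with $K=2$, every agent can be forced to take arbitrarily many actions. Valid replacements can be read off from earlier work. The eluder argument [2, 3] gives $D(K_{\rm seq}+1)$. Treating each plan as an equivalence query gives about $DK\ln N$ [5], or $O(DKL\log K)$ in terms of the Littlestone dimension $L$ [6]. We improve both query bounds by a factor $\log K$ while keeping the eluder bound, and we prove that the result is optimal (Table 1).

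| Dynamics | Agent | From earlier work | This paper |
|---|---|---|---|
| Deterministic | Randomized | $O(D\min\{K_{\rm seq},\,K\log N\})$ | $\Theta\big(D\min\{K_{\rm seq},\,K\frac{\log N}{\log K}\}\big)$ |
| Deterministic | Deterministic | $O(D\min\{K_{\rm seq},\,K\log N\})$ | $\Theta\big(D\min\{K_{\rm seq},\,K\log\frac{2N}{K}\}\big)$ |
| Stochastic | Randomized | Eluder-type regret bounds | $\Theta\big(DK\log\frac{2N}{K}\big)$ |

*Table 1: Expected number of actions to reach the goal, without resets. The earlier bounds are translations to this problem. The query bounds were stated for binary labels.*

The paper has three contributions:

1. A rule for choosing among optimistic, data-consistent models. Over any number of tasks, it makes at most $2K\ln(1/p(m^*))/\ln K$ failed plans in expectation, where $p(m^*)$ is the prior probability of the true model.
2. An extension of logical dimensionality to stochastic dynamics, with a guarantee that has no logarithmic factor in $D$.
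3. Matching lower bounds. They show that randomness in the agent can save a factor $\log K$, and that randomness in the world takes this saving away.

## 2 Methods

### 2.1 Problem statement and notation

The action set is finite, and the sets of states and outcomes are countable. The task description is part of the state. An *outcome* consists of a next state, a reward and a termination flag. A *goal outcome* terminates with positive reward. An episode that ends without reward is represented as a transition to a start state. The agent has no other way to reset.

Until Section 2.5, a *model* $m$ maps each state-action pair $x$ to an outcome $m(x)$. A *datum* is a pair $d=(x,o)$. We say that $m$ *explains* $d$, written $m\vdash d$, if $m(x)=o$. The agent knows a countable class $\mathcal M$ containing the true model $m^*$, and has a positive prior $p$ on it. For finite classes, $N$ is an upper bound on $|\mathcal M|$.

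Let $\mathcal M_D$ consist of the models in which the goal can be reached from every state within $D$ actions. We assume $m^*\in\mathcal M_D$. This holds if the true environment has *diameter* at most $D$, meaning that every state, including the goal, can be reached from every nonterminal state within $D$ actions. Our lower bounds hold under this stronger assumption. For finite classes, the agent does not need to know $D$ (Appendix A.3).

### 2.2 The world model selection problem

Following [1], the agent holds a model that explains all its data (constraint $\phi_1$) and admits a path to the goal (constraint $\phi_2$). The *plan* of a model is a shortest such path from the current state, with ties broken by a fixed rule.

In a *round*, the agent chooses a model from $\mathcal M_D$ and follows its plan until it reaches the goal or a prediction is wrong. A round *fails* if it ends without the goal. After a goal, a new task may begin at any state. Let $F$ be the number of failed rounds in the agent's lifetime. Completing $J$ tasks then takes at most $D(J+F)$ actions.

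The constraints $\phi_1\wedge\phi_2$ usually leave many models available. Our problem is to choose among them so that $F$ is small.

### 2.3 Understanding the cost of optimism

**Three measures of a model class.** The first is the one used in [1].

**Definition 2.1.** Data $d_1,\dots,d_r$ are **mutually independent** if there are *witnesses* $m_1,\dots,m_r\in\mathcal M$ such that $m_i\vdash d_j$ exactly when $i\ne j$. The **logical dimensionality** is the largest such $r$.

**Definition 2.2.** The **eluder dimension** is the greatest length of a sequence of data, all explained by one model, in which each datum is contradicted by some model that explains its predecessors.

**Definition 2.3.** The **Littlestone dimension** $L(V)$ of a set of models is the greatest depth of a complete binary tree of the following kind [10, 11]. Each internal node carries a pair $x$, its two outgoing edges carry distinct outcomes, and every root-to-leaf path is explained by a model in $V$. We set $L(\emptyset)=-1$.

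Throughout, the integers $K\ge2$, $K_{\rm seq}$ and $L$ are upper bounds on these three quantities for $\mathcal M$. The last two may be infinite when they are not needed.

**Why an arbitrary choice is not enough.** The proof of Theorem 2.4 in [1] has two gaps. First, the length of a plan depends on the diameter of the hypothesized model, which can exceed the true diameter. Restricting to $\mathcal M_D$ repairs this.

Second, their Lemma $\gamma$ shows that a new counterexample is not implied by the older data. It does not show that the older data remain independent once the new point is added. For an unknown threshold $\theta$, each of the facts $\theta>1,\theta>2,\dots$ can be a counterexample, yet each makes its predecessors redundant. What the argument proves is $F\le K_{\rm seq}$. Section 3 shows that this gap cannot be closed.

**Guarantees for a careful choice.** For real $\kappa>1$, define $\lambda_\kappa$ and $\tau_\kappa$ by

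$$e^{-\lambda_\kappa}+e^{-\kappa\lambda_\kappa}=1,\qquad \tau_\kappa=e^{-\kappa\lambda_\kappa}<\tfrac12 .$$

Appendix A proves the following about Algorithm 1 below.

**Theorem 2.4.** *Let $m^*\in\mathcal M_D$ and $\ell=\ln(1/p(m^*))$. Algorithm 1 always acts on a model satisfying $\phi_1\wedge\phi_2$, and $F\le K_{\rm seq}$ in each of the following versions.*

*(a) With $\tau=\tau_K$,*
$$\mathbb E F\le\frac{\ell}{\lambda_K}\le\frac{2K\ell}{\ln K}.$$
*The constant $2$ can be replaced by $1+o(1)$ as $K\to\infty$. With probability at least $1-\delta$, we also have $F\le2\ell/\lambda_K+2K\ln(1/\delta)$.*

*(b) If $K\le N$, the prior is uniform and $\tau=1/K$, then the agent is deterministic and*
$$F+1\le K\big(1+\ln(N/K)\big).$$

*(c) With the Littlestone rule, $\mathbb EF\le KL$.*

For programs, $\ell$ is a description length. If the prior is uniform and $N$ is polynomial in $K$, part (a) recovers in expectation the order $DK$ claimed in [1].

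The intuition is that the agent can always test a prediction on which the remaining models disagree substantially, or else test one of at most $K$ nearly unanimous predictions that cannot all be right. A test of the second kind overturns its prediction with probability at least $1/K$, and doing so yields about $\ln K$ nats of information.

### 2.4 Overall architecture

Let $V$ be the set of models in $\mathcal M_D$ that explain the data so far. Let $V_d=\{m\in V:m\vdash d\}$. Call $d$ *typical* if

$$p(V_d)>(1-\tau)\,p(V),$$

where $\tau\le1/2$. Under the *Littlestone rule*, call $d$ typical if $L(V_d)=L(V)$ instead. Under either rule, each pair $x$ has at most one typical outcome. For the second rule, two typical outcomes would give a tree of depth $L(V)+1$.

Classify each $m\in V$ by reading the data it predicts along its own plan.

- It is *mainstream* if all these data are typical.
- It is *contested* if its first atypical prediction occurs at a pair with no typical outcome.
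- It is *dissenting* if its first atypical prediction occurs at a pair that has a typical outcome. Write $e_m$ for the typical datum at that pair, so that $m\nvdash e_m$.

> **Algorithm 1: Selecting an optimistic world model**
>
> Set $V\leftarrow\mathcal M_D$. In each round:
>
> 1. Classify the models in $V$ from the current state.
> 2. If some model is mainstream or contested, choose the first such $m$ in a fixed order.
> 3. Otherwise, take an inclusion-minimal set $C\subseteq\{e_m:m\in V\}$ that no model in $V$ explains entirely. Draw $e$ uniformly from $C$ and choose an $m$ with $e_m=e$.
> 4. Follow the plan of $m$ until the goal or the first wrong prediction.
> 5. Remove from $V$ every model contradicted by this round's observations.

### 2.5 Stochastic dynamics via sampling

Now let each model give a distribution $m(\cdot\mid x)$ over outcomes. The diameter and $\mathcal M_D$ are defined using minimal expected travel times, as in [23]. A datum is a pair $d=(x,P)$, where $P$ is the prediction at $x$ of some model in $\mathcal M$. We measure misfit by the squared Hellinger distance

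$$h(m,d)=1-\sum_o\sqrt{m(o\mid x)P(o)}\in[0,1].$$

**Definition 2.5.** Data $d_1,\dots,d_r$ are **mutually independent** if there are witnesses $m_1,\dots,m_r\in\mathcal M$ with

$$h(m_i,d_i)>\sum_{j\ne i}h(m_j,d_i)\qquad\text{for every }i.$$

The logical dimensionality is again the largest such $r$.

For deterministic models, $h(m,d)$ is the indicator of $m\nvdash d$, and the condition reduces to Definition 2.1.

> **Algorithm 2: Sampling an optimistic world model**
>
> In each round:
>
> 1. Draw $m\in\mathcal M_D$ with probability $\mu(m)\propto p(m)\prod_t\sqrt{m(o_t\mid x_t)}$, where the product runs over all past observations.
> 2. Follow a deterministic policy that, according to $m$, reaches the goal within $4D$ actions with probability at least $3/4$. Such a policy exists by Markov's inequality.
> 3. End the round at the goal, after $4D$ actions, or at an outcome that is impossible under $m$.

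In a deterministic class, step 1 is rejection sampling: draw programs from the prior until one lies in $\mathcal M_D$ and fits the data. The algorithm does not use $K$. Appendix B proves the following.

**Theorem 2.6.** *If $m^*\in\mathcal M_D$, the expected number of actions Algorithm 2 takes to reach the goal is*

$$O\!\left(DK\ln\!\Big(2+\frac1{K\,p(m^*)}\Big)\right),$$

*with an absolute implied constant.*

## 3 Results on Hard Environments

We use three families of environments to show that these guarantees are optimal. To define the *minimax cost*, an adversary picks a class obeying the stated bounds, the agent is designed for that class, and the adversary then picks a true model of diameter at most $D$ and a start state. The cost is the expected number of actions to reach the goal.

**Theorem 3.1.** *Let $D\ge2$, $2\le K\le N$ and $K\le K_{\rm seq}\le\infty$. Up to absolute constant factors, the minimax cost is:*

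*(a) $D\min\{K_{\rm seq},\,K\log N/\log K\}$ for deterministic classes and randomized agents;*

*(b) $D\min\{K_{\rm seq},\,K\log(2N/K)\}$ for deterministic classes and deterministic agents;*

*(c) $DK\log(2N/K)$ for stochastic classes, with no eluder restriction, and randomized agents.*

The lower bounds apply to all agents, whether or not they use world models. Appendix C proves this theorem and the other claims of this section.

Each environment is built from a *lock* with a visible configuration $u$. The agent walks down a corridor $(u,1),\dots,(u,D-1)$, where every action moves it forward. At the last cell, its action is read as a guess. If the lock stays shut, it changes to a configuration $u'$ and the agent moves to $(u',1)$. If it opens, the agent moves to a hub labelled by the true model.

From any hub, one action leads to any chosen state, including the goal. Only the goal gives reward. Every lock below can be opened from every configuration by some guess. Hence every model has diameter at most $D$, and each attempt costs $D-1$ actions.

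**The prefix lock** has one model for each secret $\theta\in\{1,\dots,k\}^n$, where $k\ge2$. A guess $g$ opens it if $g=\theta$. Otherwise the new configuration displays the length of the longest common prefix of $g$ and $\theta$.

Here one can take $K=k$, $K_{\rm seq}=n(k-1)$ and $L=n$. For every agent, some secret requires at least $1+n(k-1)/2$ attempts in expectation. So Theorem 2.4(c) is also tight up to a constant.

With $k=2$ and $n=9$, the cost is at least $5.5(D-1)+1>3D$. All models share one reward function, so the class has the product form assumed in [1]. This refutes the bound $D(K+1)$.

**The elimination lock** has models $(j^*,\theta)\in\{1,\dots,k\}\times\{0,1\}^n$. We call $j^*$ the *group* of the model. A configuration is a list of binary strings $u_1,\dots,u_k$ of length at most $n$, initially empty.

A guess $(j,b)$ with $b\in\{0,1\}$ opens the lock if $j=j^*$ and $\theta$ does *not* extend $u_jb$. Otherwise $b$ is appended to $u_j$, unless $u_j$ already has length $n$.

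Here one can take $K=2k$, $K_{\rm seq}=k(n+1)$ and $L=1$. Every deterministic agent needs $k(n+1)$ attempts on some model. By Theorem 2.4(c), a randomized agent needs at most $2k+1$ in expectation, however large $n$ is.

**The decoy lock** has the same models and configurations, and is stochastic. A guess is $(j,g)$ with $g\in\{0,1\}^n$. The first $|u_j|$ bits of $g$ are overwritten by $u_j$.

- If $j=j^*$, the lock opens when $\theta=g$ or when $\theta$ does not extend $u_j$. Otherwise $u_j$ becomes the shortest prefix of $\theta$ that is not a prefix of $g$.
- If $j\ne j^*$, the lock stays shut and draws a uniform decoy $\theta'\in\{0,1\}^n$ extending $u_j$. Then $u_j$ becomes the shortest prefix of $\theta'$ that is not a prefix of $g$, or becomes $g$ if $\theta'=g$.

Here one can take $K=4k+4$, and every agent needs $kn/4$ attempts in expectation on some model. The same argument shows that even randomized equivalence-query learning cannot attain the rate of Theorem 2.4(a).

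**Resets.** The gap between deterministic and randomized agents comes from the inability to return to an earlier state. With resets, it shrinks to a factor of two, and we obtain the leading constants.

**Proposition 3.2.** *Suppose the class is deterministic, $N=K^n$ for an integer $n\ge1$, and the agent may return to its start state for free. As $D,K\to\infty$, uniformly in $n$, the minimax cost is $(\frac12+o(1))DKn$ for randomized agents and $(1+o(1))DKn$ for deterministic agents.*

## 4 Related Work

**Programs as world models.** The constraints $\phi_1,\phi_2$ and the definition of logical dimensionality come from Tang, Key and Ellis [1]. So does the observation that an optimistic plan either succeeds or produces a counterexample. Our correction concerns their theorem and has no bearing on their experiments.

**Optimism and the eluder dimension.** Sunehag and Hutter [4] analyze optimistic elimination in finite deterministic classes. The eluder dimension [2] refines this counting, both for deterministic systems [3] and for stochastic model-based RL [18, 16]. The episodic regret bounds of Wang et al. [16] involve the product of a Hellinger eluder dimension, $\log N$ and further logarithms. Appendix B.3 shows that our analysis also yields a bound of that form for reaching the goal.

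**The star number.** Logical dimensionality is essentially the star number of Hanneke and Yang [12], without the requirement that one model explain the whole dataset. That thresholds separate it from the eluder dimension is known [13, 14]. Foster et al. [14, 15] introduced a scale-sensitive star number and used it, through disagreement coefficients, in bandit problems. Lemma B.3 is a decoupling inequality in that tradition. Definition 2.5 sums over models where theirs sums over data, which lets us treat all scales at once.

**Equivalence queries** are the closest prior work. Balcázar et al. [5] prove a bound of $\lceil K'\ln N\rceil$, where $K'\le K$ is the strong consistency dimension, or dual Helly number. Chase and Freitag [7] prove $(K')^L$, and Hanneke, Livni and Moran [6] improve this to $O(K'L\log K')$. We take from these works the idea of extracting a small inconsistent set from nearly unanimous predictions. The Littlestone rule comes from [10].

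Our gain arises because a planning agent can steer toward a point of that set, whereas a query learner receives whichever counterexample the oracle chooses. Recent work obtains tight bounds for symmetric counterexample generators [19] and for randomized proper online prediction [20]. Neither covers our setting, where the counterexample is the first error along the agent's own plan.

**Membership queries.** Bounds of the form $X\log N/\log X$, with $X$ the extended teaching dimension, go back to Moshkov [9] and Hegedüs [8]. Their deterministic learners test a whole certificate in sequence. Proposition 3.2 adapts that idea, and Theorem 3.1(b) shows that no deterministic agent can obtain this saving without resets. The prefix lock is a large-alphabet version of the LeadingOnes problem [22].

**Posterior sampling** for model-based RL is studied in [18, 17], and the analysis of tempered likelihoods through Hellinger distance is standard [17]. Lemmas B.1 and B.2 are elementary versions of Hellinger-process inequalities [21].

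## 5 Limitations and Open Directions

We count actions and ignore computation. Algorithm 1 needs posterior masses and a search over models. Algorithm 2 needs only samples, but rejection sampling can be slow, and membership in $\mathcal M_D$ is harder to check than $\phi_2$. We do not claim that a language model refining its own code implements either rule.

The lower bounds are worst-case statements, and individual classes can be much easier. The locks also use large action sets. Some restriction of this kind is unavoidable, since in a deterministic world with $A$ actions, random play reaches the goal within $DA^D$ actions in expectation.

The leading constants without resets remain open, and we have not optimized the constant in Theorem 2.6. Finally, like [1], we assume that the true model lies in the class.

## A Theoretical analysis of deterministic worlds

Typicality always refers to the set $V$ at the start of the round. Call an observation a *surprise* if its pair has a typical outcome and a different outcome occurs. Every surprise is atypical.

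**Observation.** Under the prior-based rule, an atypical observation leaves at most a fraction $1-\tau$ of the mass of $V$. A surprise leaves less than a fraction $\tau$. Under the Littlestone rule, an atypical observation lowers $L(V)$.

### A.1 What one round achieves

**Lemma A.1.** *If every model in $V$ is dissenting, then the set $C$ in step 3 exists and $1\le|C|\le K$.*

*Proof.* The datum $e_m$ is determined by a sequence of at most $D$ actions, because it is reached by following typical outcomes. So $\{e_m:m\in V\}$ is finite. No $m\in V$ explains this set, since $m\nvdash e_m$. Hence a minimal $C$ exists, and it is nonempty because $m^*\in V$.

By minimality, for each $e\in C$ some model in $V$ explains $C\setminus\{e\}$. That model cannot explain $e$. Thus $C$ is mutually independent. ∎

**Lemma A.2.**

1. *A failed round with a mainstream model contains a surprise.*
2. *A round with a contested model contains an atypical observation.*
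3. *A round that uses step 3 contains a surprise with probability at least $1/K$.*

*Proof.* If a typical prediction turns out wrong, the observation is a surprise. This proves (1). It also shows that, for any other model, either a surprise occurs or the agent executes the pair at which the model first predicts atypically.

For a contested model, every outcome at that pair is atypical, which proves (2).

In step 3, the true model contradicts some $e\in C$, and this $e$ is drawn with probability at least $1/K$. In that event, either a surprise occurs earlier in the round, or the agent executes the pair of $e$ and sees a surprise there. ∎

**Lemma A.3.** *For $\kappa>1$ we have $\lambda_\kappa\ge\frac{\ln\kappa}{2\kappa}$. For $\kappa\ge3$ we have $\lambda_\kappa\ge\frac{\ln\kappa-\ln\ln\kappa}{\kappa}$.*

*Proof.* The function $e^{-\lambda}+e^{-\kappa\lambda}$ is decreasing, and $e^{-\lambda}\ge1-\lambda$. So $e^{-\kappa\lambda}\ge\lambda$ implies $\lambda\le\lambda_\kappa$. At the two stated values, $e^{-\kappa\lambda}$ equals $\kappa^{-1/2}$ and $(\ln\kappa)/\kappa$ respectively. In both cases this is at least $\lambda$. ∎

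### A.2 Proof of Theorem 2.4

The chosen model lies in $\mathcal M_D$, explains all earlier data, and is dropped at its first error. So it satisfies $\phi_1\wedge\phi_2$ whenever the agent acts. The last observations of the failed rounds form a sequence as in Definition 2.2. Hence $F\le K_{\rm seq}$.

**(a)** Write $\lambda=\lambda_K$. For a round that changes $V$ to $V'$, let $\Delta=\ln(p(V)/p(V'))\ge0$. Since $m^*$ is never removed, the sum of $\Delta$ over all rounds is at most $\ell$.

We have $1-\tau_K=e^{-\lambda}$ and $\tau_K=e^{-K\lambda}$. So an atypical observation gives $\Delta\ge\lambda$, and a surprise gives $\Delta\ge K\lambda$. Let $I$ indicate that the round fails. In each case of Lemma A.2,

$$\mathbb E[\Delta\mid\text{past}]\ge\lambda\,\mathbb E[I\mid\text{past}].$$

Summing over rounds gives $\mathbb EF\le\ell/\lambda$. Lemma A.3 gives the explicit forms.

For the tail bound, consider

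$$Z=\exp\!\Big(\frac I{2K}-\frac{\Delta}{K\lambda}\Big).$$

In cases (1) and (2), $Z\le1$. In case (3),

$$\mathbb E[Z\mid\text{past}]\le e^{1/(2K)}\Big(1-\frac{1-e^{-1}}K\Big)\le1.$$

The product of the $Z$'s over any fixed number of rounds therefore has mean at most one. By monotone convergence, $\mathbb E\,e^{F/(2K)}\le e^{\ell/(K\lambda)}$. Markov's inequality gives the claim.

**(b)** With $\tau=1/K$, each typical datum is contradicted by less than a fraction $1/K$ of $V$. So any $K$ typical data are jointly explained by some model in $V$. By Lemma A.1, step 3 never occurs, and the agent is deterministic.

By Lemma A.2, a failed round that starts with $v$ models removes at least $v/K$ of them, and hence at least $\max\{1,v/K\}$. Define

$$f(v)=\int_1^v\min\{1,K/y\}\,dy.$$

The integrand is nonincreasing, so each failed round lowers $f(|V|)$ by at least $\min\{1,K/v\}\cdot\max\{1,v/K\}=1$. Therefore $F\le f(N)=K-1+K\ln(N/K)$.

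**(c)** By Lemma A.2, the conditional probability that $L(V)$ drops in a round is at least $\mathbb E[I\mid\text{past}]/K$. It can drop at most $L$ times, so $\mathbb EF\le KL$. ∎

### A.3 Unknown diameter

Consider a finite class with the uniform prior. Each of our single-task bounds, including Theorem 2.6, has the form $DB$ with $B$ independent of $D$. Each holds from any start state and for any subclass containing $m^*$.

For $i=0,1,2,\dots$, run the algorithm with the guess $2^i$ on the surviving models for $\lceil4B\rceil2^i$ actions. Move on early if no candidate remains. Once $2^i\ge D$, each run succeeds with probability at least $3/4$ by Markov's inequality, and with certainty in the case of Theorem 2.4(b). From then on, the budgets double while the probability of continuing falls by a factor of at least four. The expected total is $O(DB)$.

## B Theoretical analysis of stochastic worlds

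Write $h(m,x)$ for $h\big(m,(x,m^*(\cdot\mid x))\big)$. For the trajectory $\omega=(x_1,o_1,x_2,o_2,\dots)$ of one round, define

$$H(m,\omega)=\sum_th(m,x_t),\qquad \Lambda(m,\omega)=\prod_t\frac{m(o_t\mid x_t)}{m^*(o_t\mid x_t)}.$$

Probabilities refer to the true environment and are conditional on the history before the round.

### B.1 Three lemmas

**Lemma B.1.** *If the round uses model $m$, then with probability at least $1/16$, either the goal is reached or $H(m,\omega)>1/4$.*

*Proof.* Let $P$ be the true law of $\omega$. Define a law $Q$ with the same policy and stopping rule, as follows. Draw $o_t$ from $m$ if $\sum_{i\le t}h(m,x_i)\le1/4$, and from $m^*$ otherwise. Put $a_t=h(m,x_t)$ in the first case and $a_t=0$ in the second. Then $\sum_ta_t\le1/4$.

At step $t$, the geometric mean of the two outcome distributions has total mass $1-a_t$. Normalizing these geometric means defines a probability law $W$ on trajectories, and

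$$\sum_\omega\sqrt{P(\omega)Q(\omega)}=\sum_\omega W(\omega)\prod_t(1-a_t)\ge\tfrac34 .$$

Let $B$ be the event that the goal is missed and $H(m,\omega)\le1/4$. On $B$, the law $Q$ agrees with the law under $m$, so $Q(B)\le1/4$. Applying Cauchy–Schwarz on $B$ and on its complement gives $\frac34\le\frac12+\sqrt{P(B^c)}$. ∎

**Lemma B.2.** *For any policy used in the round and any model $m'$,*

$$\mathbb E\sqrt{\Lambda(m',\omega)}\le1-\tfrac16\,\mathbb E\min\{1,H(m',\omega)\}.$$

*Proof.* Let $\Pi=\prod_t(1-h(m',x_t))$ and $M=\sqrt\Lambda/\Pi$. Set $M=0$ when $\Pi=0$, in which case $\Lambda=0$ almost surely. Both $\Lambda$ and $M$ are products of nonnegative factors with conditional mean at most one. So $\mathbb E\Lambda\le1$ and $\mathbb EM\le1$.

By the AM–GM inequality,

$$\sqrt\Lambda=(\Lambda M\Pi)^{1/3}\le\tfrac13(\Lambda+M+\Pi).$$

Finally, $\Pi\le e^{-H}\le1-\frac12\min\{1,H\}$. Take expectations. ∎

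The next lemma is where logical dimensionality enters. If sampled models are often exposed by their own policies, then those policies also expose other models.

**Lemma B.3.** *Draw $m\sim\mu$ and let $\omega$ be the trajectory of its round. Independently draw $m'\sim\mu$. If $q=\Pr(H(m,\omega)>1/4)$, then*

$$\mathbb E\min\{1,H(m',\omega)\}\ge\frac{q^2}{32K}.$$

*Proof.* Assume $q>0$ and condition on $H(m,\omega)>1/4$. Call a step *heavy* if $h(m,x_t)>1/(32D)$. There are at most $4D$ steps, so the heavy ones contribute more than $1/8$ to $H(m,\omega)$. Choose a heavy step with probability proportional to $h(m,x_t)$, and let $x$ be its pair. Let $\nu$ be the resulting law of $(m,x)$.

Take independent samples $(m_1,x_1),\dots,(m_{2K},x_{2K})$ from $\nu$, and put

$$\beta=\mathbb E\min\Big\{1,\frac{h(m_2,x_1)}{h(m_1,x_1)}\Big\}.$$

Call $i$ *bad* if $\sum_{j\ne i}h(m_j,x_i)\ge h(m_i,x_i)$. For a bad $i$, the $2K-1$ truncated ratios sum to at least one. So $\Pr(i\text{ is bad})\le2K\beta$.

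The indices that are not bad give a mutually independent dataset, so there are at most $K$ of them. By symmetry, $\Pr(i\text{ is bad})\ge1/2$. Hence $\beta\ge1/(4K)$.

Now fix $m_2$, $m_1$ and the trajectory $\omega_1$ from which $x_1$ was drawn. Averaging over the choice of $x_1$, the truncated ratio has mean at most

$$\min\{1,8H(m_2,\omega_1)\}\le8\min\{1,H(m_2,\omega_1)\}.$$

The laws of $\omega_1$ and $m_2$ come from those of $\omega$ and $m'$ by two independent conditionings on events of probability $q$. Therefore

$$\beta\le8q^{-2}\,\mathbb E\min\{1,H(m',\omega)\}.$$

Combining the two bounds on $\beta$ proves the lemma. ∎

### B.2 Proof of Theorem 2.6

Let $Y=1/\mu(m^*)$ at the start of a round. Initially $Y\le1/p(m^*)$. After the round it becomes

$$Y'=Y\sum_{m'}\mu(m')\sqrt{\Lambda(m',\omega)}.$$

Lemmas B.2 and B.3 give

$$\mathbb EY'\le Y\Big(1-\frac{q^2}{192K}\Big).$$

By concavity, $\Psi=\ln(1+Y/K)$ is a nonnegative supermartingale.

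Let $\rho$ be the probability that the round reaches the goal. Lemma B.1 gives $\rho+q\ge1/16$. Since $m^*$ is drawn with probability $1/Y$, we also have $\rho\ge3/(4Y)$. We count two kinds of rounds.

*Rounds with $\rho\ge1/(32K)$.* The expected sum of $\rho$ up to the first goal is at most one. So the expected number of these rounds is at most $32K$.

*Rounds with $\rho<1/(32K)$.* Here $q\ge1/32$ and $Y\ge K$. With $c=1/(192\cdot32^2)$, Jensen's inequality gives

$$\mathbb E\Psi'-\Psi\le\ln\Big(1-\frac cK\cdot\frac Y{K+Y}\Big)\le-\frac c{2K}.$$

So the expected number of these rounds is at most $\frac{2K}c\ln\big(1+\frac1{Kp(m^*)}\big)$.

Each round takes at most $4D$ actions, which proves the theorem. ∎

### B.3 Comparison with the Hellinger eluder dimension

The proof uses only independent datasets generated by $m^*$ whose witnesses satisfy $h(m_i,x_i)>1/(32D)$. So $K$ may be replaced by any positive integer bounding the size of these datasets.

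Let $K_{\rm Hel}\ge1$ bound the length of every sequence $(m_i,x_i)$ for which, for some $a\ge1/(32D)$ and all $i$,

$$h(m_i,x_i)>a\ge\sum_{j<i}h(m_i,x_j).$$

Then the datasets in question have size at most $8K_{\rm Hel}\lceil\log_2(32D)\rceil$.

To see this, split the indices into dyadic ranges according to $h(m_i,x_i)\in(a,2a]$. In a range with $r$ indices, the off-diagonal entries $h(m_i,x_j)$ sum to at most $2ar$. Keep each index independently with probability $1/4$. In expectation, $r/4$ indices are kept and their off-diagonal entries sum to at most $ar/8$. So at most $r/8$ kept rows, in expectation, have off-diagonal sum above $a$. Deleting these leaves a sequence of the stated kind, and hence $K_{\rm Hel}\ge r/8$.

With a uniform prior, Algorithm 2 therefore also takes $O(DK_{\rm Hel}\log(2D)\log(2N))$ actions in expectation.

## C Analysis of the hard environments

In all three locks, the models agree everywhere except at guesses, so only data about guesses matter. Write $[v]$ for the *cylinder* of length-$n$ strings extending $v$. Two cylinders that intersect are nested.

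For deterministic classes, identify a datum with the set of models that explain it. We use the following fact.

**Observation.** In a mutually independent dataset of size at least three, any two sets intersect, because both contain a third witness. Neither contains the other, because of their own witnesses. In particular, none is a singleton.

### C.1 The prefix lock

**Dimensions.** A nonempty datum is a singleton or a set $[v]\setminus[va]$, where $a$ is a symbol. Two sets of the second form with different $v$ are nested or disjoint. So an independent dataset of size at least three uses a single $v$ and has at most $k$ elements. The logical dimensionality is thus at most $k$.

By the same nesting, every nonempty intersection of data has the form $\bigcup_{a\in B}[va]$. Its size is $k^n$, or $bk^i$ with $1\le b<k$ and $0\le i<n$. There are $n(k-1)+1$ possible sizes, so the eluder dimension is at most $n(k-1)$.

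Within $[v]$, every outcome of a guess but at most one confines $\theta$ to a cylinder with a longer prefix. Induction gives $L([v])\le n-|v|$.

**Cost.** Fix a deterministic agent. We may assume it eventually opens the lock for every $\theta$. Fix $i\le n$ and a string $v$ of length $i-1$. Simulate the agent, answering each guess with the length of its common prefix with $v$. List the $i$-th symbols of the guesses that extend $v$.

For any $\theta\in[v]$, the real run agrees with this simulation until $\theta_i$ first appears in the list. So every symbol appears, and each entry before the first appearance of $\theta_i$ is a failed attempt with response $i-1$. For uniform $\theta_i$, there are at least $(k-1)/2$ such entries on average. For the symbol that appears last, there are at least $k-1$.

Summing over $i$, a uniform secret costs at least $1+n(k-1)/2$ attempts on average. Averaging over the agent's coins extends this to randomized agents. For a deterministic agent, choosing the last symbol at each position in turn forces $1+n(k-1)$ attempts. Resets affect neither argument.

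### C.2 The elimination lock

**Dimensions.** An opening identifies the model, so it is a singleton datum. A failure of guess $(j,b)$ is explained by all models outside group $j$, together with the models in group $j$ whose secret lies in $[v]$, where $v=u_jb$. This cylinder is empty if $|v|=n+1$.

An independent dataset of size at least three contains only failures. Suppose three of them concern the same group. Their witnesses all lie in that group, so two of the cylinders contain the third witness and are nested. This contradicts independence. The logical dimensionality is thus at most $2k$.

Along a consistent sequence of failures, the surviving secrets in each group form a cylinder or the empty set. They shrink at most $n+1$ times per group, and at most $n$ times in the true group. An opening causes at most one further decrease. The eluder dimension is thus at most $k(n+1)$.

At each pair, at most one outcome is explained by two or more models. So the Littlestone dimension is at most one.

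**Cost.** Simulate a deterministic agent, letting its first $k(n+1)-1$ attempts fail. Some group $j$ receives at most $n$ of them. Choose $\theta$ extending the final string $u_j$. The model $(j,\theta)$ produces exactly these failures, so it requires at least $k(n+1)$ attempts.

### C.3 The decoy lock

**Dimension.** At a guess in group $j$, all models outside that group predict the same law $R$. Each model inside it predicts a single outcome $o$. We have $R(o)\le1/2$, because $o$ either opens the lock or strictly lengthens $u_j$. Hence every nonzero value of $h$ is at least $1-2^{-1/2}>1/4$.

For a datum $d_i$, let $Z_i=\{m:h(m,d_i)=0\}$. This set is either the complement of a group or a cylinder within one group, possibly a singleton. In an independent dataset of size $r$, the set $Z_i$ omits its own witness. Since $h\le1$, it omits at most three others.

If several data have the complement of group $j$ as their zero set, that set omits all their witnesses. So there are at most four such data per group, and at most $4k$ in total.

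If $r\ge9$, any two zero sets share a witness, so the cylinders among them form a chain. The smallest omits the witnesses of all of them, so there are at most four. Therefore $r\le\max\{8,4k+4\}=4k+4$.

**Cost.** Draw independent uniform strings $\theta_1,\dots,\theta_k$ and an independent uniform index $j^*$. Consider an auxiliary process that never opens and always uses $\theta_j$ as the decoy for group $j$. This process is independent of $j^*$.

Given its history, the strings $\theta_j$ are independent and uniform on the cylinders $[u_j]$. So reusing $\theta_j$ has the same law as drawing a fresh decoy. The real interaction with model $(j^*,\theta_{j^*})$ can therefore be coupled with the auxiliary process up to the first guess equal to $(j^*,\theta_{j^*})$. Let $T$ be the number of attempts up to and including that guess. After it, the auxiliary process has $|u_{j^*}|=n$.

Each auxiliary attempt lengthens one string by at most $\sum_{i\ge0}2^{-i}=2$ in expectation. After $t$ attempts, the expected number of strings of length $n$ is thus at most $2t/n$. By the independence of $j^*$,

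$$\Pr(T\le t)\le\frac{2t}{kn},\qquad\text{so}\qquad\mathbb ET\ge\sum_{t\ge0}\Big(1-\frac{2t}{kn}\Big)_+\ge\frac{kn}4 .$$

**Equivalence queries.** The same strings define a hard oracle for the deterministic class of Section C.2, with target $(j^*,\theta_{j^*})$. It answers a wrong proposal $(j,g)$ with a failure datum for group $j$ and cylinder $[v]$. Here $v$ is the shortest prefix of $\theta_j$ that is not a prefix of $g$, or $v=g0$ if $g=\theta_j$. This is a valid counterexample.

Proposals that contradict a known prefix reveal nothing new, and the others are answered as in the auxiliary process. So any randomized learner that proposes models from the class needs $kn/4$ queries in expectation. This is of order $K\log(2N/K)$.

### C.4 Proof of Theorem 3.1

The upper bounds are Theorems 2.4 and 2.6 with a uniform prior. For the lower bounds, each attempt costs $D-1\ge D/2$ actions, and we use $\lfloor y\rfloor\ge y/2$ for $y\ge1$.

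**(a)** Use the prefix lock with $k=K$ and

$$n=\min\{\lfloor\log_KN\rfloor,\ \lfloor K_{\rm seq}/(K-1)\rfloor\}\ge1.$$

It requires at least $\frac14\min\{K_{\rm seq},(K-1)\log_KN\}$ attempts in expectation.

**(b)** Use the elimination lock with $k=\lfloor K/2\rfloor\ge K/3$ and

$$n+1=\min\{1+\lfloor\log_2(N/k)\rfloor,\ \lfloor K_{\rm seq}/k\rfloor\}\ge2.$$

It requires at least $\min\{\frac K3\log_2(2N/K),\frac12K_{\rm seq}\}$ attempts.

**(c)** For $K\ge8$, use the decoy lock with $k=\lfloor K/4\rfloor-1\ge K/11$ and $n=\lfloor\log_2(N/k)\rfloor\ge\log_2(2N/K)$. It requires at least $\frac K{44}\log_2(2N/K)$ attempts in expectation. For $K<8$, part (a) with $K_{\rm seq}=\infty$ already has the required order. ∎

### C.5 Proof of Proposition 3.2

The lower bounds are those of Section C.1 with $k=K$.

For the upper bounds, run Algorithm 1 with a reset before every round, and change step 3 as follows. Keeping the notion of typicality frozen, run one plan for each element of $C$ in turn, stopping at the first surprise. By the proof of Lemma A.2, at least one of these plans produces a surprise. If the goal is reached sooner, we still count the rounds up to that surprise, which only overestimates the cost.

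In a fixed order, this takes at most $\kappa=K$ rounds. In a uniformly random order, it takes at most $\kappa=(K+1)/2$ rounds in expectation.

Take $\tau=\tau_\kappa$ and the uniform prior. Each execution of the modified step 3 lowers $\ln|V|$ by at least $\kappa\lambda_\kappa$. Each other failed round lowers it by at least $\lambda_\kappa$. So the expected number of rounds is at most $1+\ln N/\lambda_\kappa$. By Lemma A.3, this is at most $(1+o(1))\kappa n$. Each round takes at most $D$ actions. ∎
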